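# Calculation of Stability Radii for k–Sum Problems: Between Min–Sum and Min–Max

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $k$–sum objective, the sum of the $k$ largest costs in a solution, has the min–max and min–sum objectives as its extreme cases. At both extremes, the stability radius of an optimal solution of a polynomially solvable binary program can be calculated in polynomial time. We show that this fails in between, and we determine by how much. Suppose that the costs are non–negative, that the given optimal or approximate solution has $k+r$ elements, and that the feasible set is accessed through a min–sum solver. Up to polynomial factors, $\binom{k+r}{k}$ solver calls are necessary and sufficient to calculate the radius. For an approximation ratio $\gamma\ge2$, the corresponding number is $\sum_{j\le k/\gamma}\binom{r/\gamma^2}{j}$, up to polynomial factors and a constant factor in $\gamma$. In particular, with $n$ variables and arbitrary $k$, the best ratio attainable with polynomially many calls is $\Theta(\sqrt{n/\log n})$. The algorithms are deterministic. The lower bounds hold for randomized algorithms, already when the solution is optimal and all costs are unstable. For vertex covers of bipartite graphs, calculating the radius is NP–hard.

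**Keywords:** Stability radius, Sensitivity analysis, $k$–sum optimization, Binary programming, Approximation, Computational complexity

## 1 Introduction

We study the stability of solutions of the problem

$$(P_k):\ \min\{\Phi_k(c,x)\mid x\in X\},$$

where $X\subseteq\{0,1\}^n$, $c\ge0$, $1\le k\le n$, and $\Phi_k(c,x)$ is the sum of the $k$ largest of the numbers $c_1x_1,\dots,c_nx_n$. Thus $(P_1)$ is the min–max problem and $(P_n)$ is the min–sum problem. Every $(P_k)$ reduces to at most $n+1$ min–sum problems with non–negative costs; see Punnen and Aneja [9] and Puerto, Rodríguez–Chía and Tamir [8]. Hence, if the min–sum problem is polynomially solvable, so is $(P_k)$ for every $k$.

Let $\epsilon\ge0$, and let $\bar x\in X$ be $\epsilon$–optimal for $c$, i.e., $\Phi_k(c,\bar x)\le(1+\epsilon)\Phi_k(c,x)$ for all $x\in X$. The first $w$ costs are *unstable* and the others are fixed. For $\rho\ge0$ we define

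$$B(\rho)=\{y\ge0\mid |y_i-c_i|\le\rho\text{ for }i\le w,\ \ y_i=c_i\text{ for }i>w\}.$$

We call $\bar x$ *stable at* $\rho$ if it is $\epsilon$–optimal for every $y\in B(\rho)$. The *stability radius* $\rho^*$ is the supremum of these values of $\rho$. The concept is surveyed by Sotskov, Leontev and Gordeev [12].

Chakravarti and Wagelmans [1] proved that $\rho^*$ can be calculated by solving polynomially many instances of the underlying problem, both for min–sum problems and, when $\epsilon=0$, for min–max problems. Their arguments for the two cases are unrelated, and it is natural to ask whether both results are special cases of a theorem for all $k$. Emelichev, Kuz'min and Leonovich [2] studied the stability of multicriteria problems with $k$–sum criteria, and Friedlander [3] recently analyzed the min–sum radius under random costs. We know of no earlier result on the complexity of the radius for intermediate $k$.

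In this paper we answer the question. We assume that $X$ is accessed through a *solver*, which returns an optimal solution of the min–sum problem for any non–negative cost vector. An algorithm has *ratio* $\alpha$ if it returns a value $\hat\rho$ with $\hat\rho\le\rho^*\le\alpha\hat\rho$. Define

$$J=\{i\mid\bar x_i=1\},\qquad r=\max\{|J|-k,0\},\qquad \Lambda(a,b)=\sum_{j=0}^{b}\binom aj .$$

So $r$ is the number of elements of $\bar x$ that the objective function ignores. The following table gives our bounds on the number of solver calls, with polynomial factors omitted and with $\gamma$ an integer.

| | Sufficient | Necessary |
|---|---|---|
| Exact | $\binom{k+r}{k}$ | $\binom{k+r}{k}$ |
| Approximate | $\Lambda(\lceil r/\gamma^2\rceil,\lfloor k/\gamma\rfloor)$ for ratio $4(\gamma+1)$ | $\Lambda(\lfloor r/(64\gamma^2)\rfloor,\lfloor k/(2\gamma)\rfloor)$ for a ratio below $\gamma$ |

The upper bounds hold for all $\epsilon$ and $w$. The lower bounds are proved for $\epsilon=0$ and $w=n=2(k+r)$. They require $k\ge2$ and $r\ge1$ in the exact case, and $\gamma\ge2$, $k\ge2\gamma$ and $r\ge64\gamma^2$ in the approximate case.

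For instances of this size, the radius can therefore be calculated with polynomially many calls if and only if $\min\{k,r\}$ is bounded, i.e., within a constant distance of the two cases treated in [1]. For approximation the two ends behave differently: a ratio $\gamma$ reduces $k$ by a factor $\gamma$, but it reduces $r$ by a factor $\gamma^2$. We also show, without reference to a solver, that calculating $\rho^*$ is NP–hard for vertex covers of bipartite graphs.

Our lower bounds hide one solution from the solver, a technique used by Lee, Onn and Weismantel [4] for nonlinear optimization. Randomly hidden sets also underlie the $\sqrt{n/\log n}$ thresholds of Svitkina and Fleischer [13] for submodular problems with a value oracle.

## 2 Calculating stability radii for k–sum problems

All data are rational, and "polynomial" refers to their encoding length. We write $z^+=\max\{z,0\}$ and $y(S)=\sum_{i\in S}y_i$. We will use the well–known identity (see, for instance, Ogryczak and Tamir [7])

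$$\Phi_k(y,x)=\min_{t\ge0}\Big\{kt+\sum_{i=1}^n x_i(y_i-t)^+\Big\}\qquad(y\ge0).\tag{1}$$

Let $\mathcal S$ be the family of subsets of $J$ with $\min\{k,|J|\}$ elements. Then $|\mathcal S|=\binom{k+r}{k}$ and $\Phi_k(y,\bar x)=\max_{S\in\mathcal S}y(S)$.

### 2.1 Exact calculation

Fix $\rho$ and write $B(\rho)=\{y\mid l\le y\le u\}$. Let $T=\{0,l_1,\dots,l_n,u_1,\dots,u_n\}$. For $t\ge0$, let $m_i$ be the point of $[l_i,u_i]$ closest to $t$, and note that $(m_i-t)^+=(l_i-t)^+$. For $x\in X$ and $S\in\mathcal S$ we define

$$g_i=u_i-x_i(u_i-m_i),\qquad F(t,S,x)=g(S)-(1+\epsilon)\Big(kt+\sum_{i=1}^n x_i(l_i-t)^+\Big).$$

Thus $g_i=u_i$ if $x_i=0$, and $g_i=m_i$ if $x_i=1$. The vector $g$, which depends on $t$ and $x$, belongs to $B(\rho)$. By (1) it satisfies

$$g(S)-(1+\epsilon)\Phi_k(g,x)\ge F(t,S,x).\tag{2}$$

**Lemma 2.1** *The solution $\bar x$ is not stable at $\rho$ if and only if $F(t,S,x)>0$ for some $t\in T$, $S\in\mathcal S$ and $x\in X$.*

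**Proof.** Sufficiency follows from (2). Conversely, suppose that $\Phi_k(y,\bar x)>(1+\epsilon)\Phi_k(y,x)$ for some $y\in B(\rho)$ and $x\in X$. Then there are $S\in\mathcal S$ and $t\ge0$ with

$$y(S)-(1+\epsilon)\Big(kt+\sum_{i=1}^n x_i(y_i-t)^+\Big)>0.$$

We maximize the left hand side over each $y_i$ separately. For $i\notin S$ the maximum is attained at $l_i$. For $i\in S$ with $x_i=0$ it is attained at $u_i$. For $i\in S$ with $x_i=1$, the term $y_i-(1+\epsilon)(y_i-t)^+$ increases up to $t$ and does not increase afterwards, so the maximum is attained at $m_i$. The resulting value is $F(t,S,x)$, which is therefore positive.

As a function of $t$, $F(t,S,x)$ is linear between consecutive points of $T$ and decreasing beyond the largest one. Hence we may take $t\in T$. □

**Lemma 2.2** *The solution $\bar x$ is stable at $\rho$ if and only if $\rho\le\rho^*$. Moreover, one can compute a polynomially bounded integer $L$ such that $\rho^*$ is either infinite or a fraction with numerator and denominator at most $2^L$.*

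**Proof.** The sets $B(\rho)$ are nested. A vector $y\ne c$ for which $\bar x$ is not $\epsilon$–optimal keeps this property when it is moved slightly towards $c$. This gives the first statement.

By (1), $\bar x$ is not stable at $\rho$ if and only if, for some $S$ and $x$, the system

$$y\in B(\rho),\quad t\ge0,\quad z_i\ge y_i-t,\quad z_i\ge0\ \ (1\le i\le n),\quad y(S)>(1+\epsilon)\Big(kt+\sum_{i=1}^n x_iz_i\Big)$$

has a solution. This system is linear in $(\rho,y,t,z)$. If it is solvable for some $\rho\ge0$, the infimum of these $\rho$ does not change when the strict inequality is made weak. So if $\rho^*$ is finite, it is the optimal value of a linear program of polynomial size. The standard size bounds for such values [10, Chapter 10] provide $L$. □

For fixed $t$ and $S$, the function $-F(t,S,x)$ is affine in $x$ with non–negative coefficients, so one solver call minimizes it. By Lemma 2.1, stability at $\rho$ can be tested with $(2n+1)\binom{k+r}{k}$ calls. By Lemma 2.2, a test at $2^{L+1}$ decides whether $\rho^*$ is finite. If it is, $O(L)$ bisection steps followed by continued fraction rounding [10, Chapter 6] determine it. We have proved the following result.

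**Theorem 2.1** *The stability radius of an $\epsilon$–optimal solution of $(P_k)$ can be calculated with a number of solver calls and of other operations bounded by $\binom{k+r}{k}$ times a polynomial.*

### 2.2 Approximate calculation

The expensive part of the test is the enumeration of $\mathcal S$. We will replace it by a single set $S_0$ and a correction term. In view of Theorem 2.1 we may assume that $r\ge1$.

Fix $\rho>0$ and $t\in T$. Let $S_0$ consist of $k$ indices in $J$ with the largest values $m_i$, and let $\theta=\min_{i\in S_0}m_i$. Define

$$K=\{i\in S_0\mid m_i<\theta+2\rho\},\qquad N=\{j\in J\setminus S_0\mid u_j>\theta\},\qquad\kappa=|K|.$$

Then $1\le\kappa\le k$ and $|N|\le r$. For $x\in X$, let

$$E(x)=-F(t,S_0,x),\qquad h(x)=\min\big\{\kappa,\ |\{j\in N\mid x_j=0\}|\big\}.$$

**Lemma 2.3** *Let $x\in X$.*

*(a) If $F(t,S,x)>0$ for some $S\in\mathcal S$, then $E(x)<2\rho h(x)$.*

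*(b) If $\beta>0$ and $E(x)<\beta\rho h(x)$, then $\bar x$ is not stable at $(\beta+3)\rho$.*

**Proof.** (a) Pair each $j\in S\setminus S_0$ with a different $i\in S_0\setminus S$. Then $F(t,S,x)+E(x)$ is the sum of the differences $g_j-g_i$. We have

$$g_i\ge m_i\ge\theta,\qquad g_j\le u_j\le m_j+2\rho\le\theta+2\rho,$$

so each difference is at most $2\rho$. If a difference is positive, then $g_j>\theta\ge m_j$, which implies $x_j=0$ and $j\in N$. Moreover, $m_i\le g_i<g_j\le\theta+2\rho$, which implies $i\in K$. Hence at most $h(x)$ differences are positive, and $F(t,S,x)+E(x)\le2\rho h(x)$.

(b) Choose $h(x)$ disjoint pairs $(i,j)$ with $i\in K$, $j\in N$ and $x_j=0$. Start with $y=g$ and $S=S_0$, and treat each pair as follows.

- If $g_i>m_i$, then $x_i=0$ and $c_i$ is unstable. Increase $y_i$ by $(\beta+2)\rho$.
- Otherwise $y_i=m_i<\theta+2\rho$. Since $y_j=u_j>\theta\ge m_j$, the cost $c_j$ is unstable. Increase $y_j$ by $(\beta+2)\rho$ and replace $i$ by $j$ in $S$.

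In both cases $y(S)$ increases by at least $\beta\rho$. The final vector $y$ belongs to $B((\beta+3)\rho)$, and it differs from $g$ only in components where $x$ is zero. Using (2), we obtain

$$\Phi_k(y,\bar x)\ge g(S_0)+\beta\rho h(x)>g(S_0)+E(x)\ge(1+\epsilon)\Phi_k(g,x)=(1+\epsilon)\Phi_k(y,x).$$

□

The solver cannot handle the truncation at $\kappa$ in $h(x)$. We remove it by counting zeros only within suitable sets of at most $\kappa$ elements.

**Lemma 2.4** *For every integer $\gamma\ge1$ one can list a family $\mathcal A$ of at most $2r\,\Lambda(\lceil r/\gamma^2\rceil,\lfloor k/\gamma\rfloor)$ subsets of $N$, each of size at most $\kappa$, with the following property. For every $D\subseteq N$ with $|D|\le\kappa$ there is an $A\in\mathcal A$ with $|A\cap D|\ge|D|/(2\gamma)$.*

**Proof.** Split $N$ into at most $\min\{\gamma,r\}$ groups of size at most $\lceil r/\gamma\rceil$. Split each group into at most $\lceil r/\gamma^2\rceil$ blocks of size at most $\gamma$. Let $\mathcal A$ consist of the empty set, the singletons, and all unions of at most $\lfloor\kappa/\gamma\rfloor$ blocks from one group. The bounds on the number and the size of these sets are immediate.

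If $|D|\le2\gamma$, the empty set or a singleton has the required property. Otherwise let $s=\lfloor|D|/\gamma\rfloor\ge|D|/(2\gamma)$. Some group contains $s$ elements of $D$, and these lie in at most $s\le\lfloor\kappa/\gamma\rfloor$ of its blocks. □

**Theorem 2.2** *For every integer $\gamma\ge1$, the stability radius of an $\epsilon$–optimal solution of $(P_k)$ can be approximated with ratio $4(\gamma+1)$. The number of solver calls and of other operations is bounded by $\Lambda(\lceil r/\gamma^2\rceil,\lfloor k/\gamma\rfloor)$ times a polynomial.*

**Proof.** Let $\alpha=4\gamma+3$. Given $\rho>0$, we compute for each $t\in T$ and each set $A$ of the corresponding family $\mathcal A$ the value

$$\min_{x\in X}\Big\{E(x)-4\gamma\rho\sum_{j\in A}(1-x_j)\Big\}.\tag{3}$$

The coefficients of $x$ are non–negative, so this takes one solver call. We say that $\rho$ is *rejected* if one of these values is negative, and *accepted* otherwise.

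Since $A\subseteq N$ and $|A|\le\kappa$, the sum in (3) is at most $h(x)$. So if $\rho$ is rejected, Lemma 2.3(b) gives $\rho^*<\alpha\rho$.

Next, suppose that $\rho>\rho^*$. By Lemmas 2.1 and 2.3(a), there are $t$ and $x$ with $E(x)<2\rho h(x)$. Let $D$ consist of $h(x)$ indices $j\in N$ with $x_j=0$, and choose $A$ as in Lemma 2.4. Then $E(x)<2\rho|D|\le4\gamma\rho|A\cap D|$, so $\rho$ is rejected. Hence acceptance implies $\rho\le\rho^*$.

We now apply Lemma 2.2. If $2^{-L}/\alpha$ is rejected, then $\rho^*=0$. If $2^{L+1}$ is accepted, then $\rho^*=\infty$. Otherwise, polynomially many bisection steps between these two numbers give an accepted value $\rho_1$ and a rejected value $\rho_2$ with $0<\rho_2-\rho_1\le2^{-L}/\alpha^2\le\rho_1/\alpha$. It follows that $\rho_1\le\rho^*<\alpha\rho_2\le(\alpha+1)\rho_1$. □

For $\gamma=k$ the factor $\Lambda$ is at most $r+1$, and for $\gamma=\lceil\sqrt{r/\log_2n}\,\rceil$ it is at most $2n$. This has the following consequence.

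**Corollary 2.1** *If the min–sum problem is polynomially solvable for all non–negative cost vectors, then the stability radius of an $\epsilon$–optimal solution of $(P_k)$ can be approximated in polynomial time with ratio $O\big(1+\min\{k,\sqrt{r/\log n}\}\big)$.*

### 2.3 Extensions

Lemma 2.1 uses only that $0\le l\le u$, and Lemma 2.2 uses only that $B(\rho)$ is described by inequalities which are linear in $(\rho,y)$. Therefore Theorem 2.1 also holds for the *tolerance radius* of [1], for which the unstable costs are subject to $|y_i-c_i|\le\rho c_i$.

Special structure can make the enumeration of $\mathcal S$ unnecessary. Suppose that $X$ is the set of bases of a matroid with a polynomial independence test, for instance the spanning trees of a graph. For fixed $t$, put $a_i=(1+\epsilon)(l_i-t)^+$. Replace each element $i$ by two parallel copies $i^0$ and $i^1$, with weights $-a_i$ and $-a_i-(u_i-m_i)$. Take the direct sum with a uniform matroid of rank $\min\{k,|J|\}$ on new elements $i^2$, $i\in J$, with weights $u_i$. Let a second matroid forbid the pairs $\{i^0,i^2\}$.

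A base of the first matroid which is independent in the second encodes a pair $(x,S)$. The heaviest encoding of $(x,S)$ has weight $F(t,S,x)+(1+\epsilon)kt$. So weighted matroid intersection [11, Chapter 41] performs the test of Lemma 2.1, and $\rho^*$ can be calculated in polynomial time for every $k$. For related problems on pairs of overlapping bases, see Lendl, Peis and Timmermans [5].

## 3 Lower bounds for k–sum problems

In this section $\epsilon=0$ and $w=n$. The bounds on the number of calls apply to algorithms which may be randomized, which must work with any correct solver, and which succeed with probability at least $2/3$ on every instance. We even allow calls with costs of arbitrary sign. Access to a solver for $(P_k)$ would change the bounds by a factor of at most $n+1$, because by (1) each of its calls can be simulated by $n+1$ min–sum calls.

### 3.1 A family of instances

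Let $1\le\kappa\le k$. We partition the variables into sets $H$, $M$ and $Z$, with $|H|=k-\kappa$. The costs are $6$ on $H$, $2$ on $M$ and $4$ on $Z$. For $D\subseteq M$ and $Y\subseteq Z$, let $x(D,Y)$ be the incidence vector of $H\cup(M\setminus D)\cup Y$. We take $\bar x=x(\emptyset,\emptyset)$, so $x(D,Y)$ is obtained from $\bar x$ by dropping $D$ and adding $Y$.

**Lemma 3.1** *Suppose that $X$ contains $\bar x$ and consists of vectors $x(D,Y)$ with at least $k$ ones. Then $\bar x$ is optimal, and*

$$\min\{\rho^*,1\}=\min\Big(\{1\}\cup\Big\{\frac{|Y|}{\min\{|D|,\kappa\}}\ \Big|\ x(D,Y)\in X,\ D\ne\emptyset\Big\}\Big).$$

**Proof.** Let $0\le\rho\le1$ and $y\in B(\rho)$. Consider $x=x(D,Y)\in X$, and put $d=\min\{|D|,\kappa\}$ and $j=|Y|$. The components of $y$ on $H$ are at least as large as those on $Z$, which are at least as large as those on $M$. Hence $\Phi_k(y,\bar x)=y(H)+y(S)$ for some $S\subseteq M$ with $|S|=\kappa$. Choose $C\subseteq S\setminus D$ with $|C|=\kappa-d$. Then

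$$\Phi_k(y,\bar x)\le y(H)+y(C)+d(2+\rho).\tag{4}$$

If $j\ge d$, then $\Phi_k(y,x)\ge y(H)+y(C)+d(4-\rho)\ge\Phi_k(y,\bar x)$.

Now let $j<d$. Since $x$ has at least $k$ ones, $M\setminus D$ contains at least $d-j$ elements outside $C$. Therefore

$$\Phi_k(y,x)\ge y(H)+y(C)+j(4-\rho)+(d-j)(2-\rho).\tag{5}$$

Together, (4) and (5) give $\Phi_k(y,x)-\Phi_k(y,\bar x)\ge2(j-d\rho)$. Both hold with equality if $y_i=2+\rho$ on a set $S\subseteq M$ with $|S|=\kappa$ and $|S\cap D|=d$, and $y_i=c_i-\rho$ elsewhere.

We conclude that $x$ is better than $\bar x$ for some $y\in B(\rho)$ if and only if $d\rho>j$. This proves both statements. □

In Subsections 3.2 and 3.3 we take $|M|=\kappa+r$ and $|Z|=k+r$, so that $|J|=k+r$ and $n=2(k+r)$. Define

$$X_0=\{x(D,Y)\mid |Y|\ge\min\{|D|,\kappa\}\}.$$

We will add to $X_0$ one random solution $x^*=x(D^*,Y^*)$. A cost vector $v$ *exposes* $x^*$ if $x^*$ has a strictly smaller min–sum value than every $x\in X_0$. Equivalently, the *saving* $v(D^*)-v(Y^*)$ is strictly larger than the saving $v(D)-v(Y)$ of every $x(D,Y)\in X_0$.

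**Lemma 3.2** *Let $(D^*,Y^*)$ be a random pair with $|D^*|=\kappa$ and $|Y^*|=j$, where $1\le j<\kappa$ and $\kappa-j\le r$. Suppose that every fixed $v\ge0$ exposes $x^*$ with probability at most $\pi$. Then every algorithm with a ratio $\alpha<\kappa/j$ needs at least $1/(3\pi)$ solver calls in the worst case.*

**Proof.** We first show that negative costs are of no use. Let $v$ be arbitrary, and let $\sigma$ be the sum of its negative components. For $x\in X_0$, obtain $x'$ by setting all variables with negative cost to $1$. Then $x'\in X_0$ and $v\cdot x'=v^+\cdot x+\sigma$, whereas $v\cdot x^*\ge v^+\cdot x^*+\sigma$. So if $v$ exposes $x^*$, then so does $v^+$.

By Lemma 3.1, the radius is at least $1$ for $X_0$, and it is $j/\kappa$ for $X_0\cup\{x^*\}$. A correct output therefore exceeds $j/\kappa$ in the first case and does not exceed it in the second.

Fix a solver for $X_0$. Let the solver for $X_0\cup\{x^*\}$ give the same answers, except that it returns $x^*$ when $x^*$ is exposed. Suppose that the algorithm makes at most $Q$ calls, and run it on both instances with the same random bits. The calls made for $X_0$ are independent of $x^*$, so the two runs differ with probability at most $Q\pi$. The probability of an output exceeding $j/\kappa$ is at least $2/3$ in the first run and at most $1/3$ in the second. Hence $Q\pi\ge1/3$. □

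### 3.2 Exact calculation

**Theorem 3.1** *Let $k\ge2$ and $r\ge1$. Every algorithm which calculates the stability radius needs at least $\binom{k+r}{k}\big/\big(3(k+r)^2\big)$ solver calls on some instance with $n=2(k+r)$.*

**Proof.** Take $\kappa=k$. Choose $D^*\subseteq M$ with $k$ elements and $Y^*\subseteq Z$ with $k-1$ elements, uniformly at random. Fix $v\ge0$. Let $D_0$ consist of $k$ most expensive elements of $M$ with respect to $v$, and let $Y_0$ consist of $k-1$ cheapest elements of $Z$.

We claim that $x^*$ is not exposed if $Y^*\ne Y_0$ and $|D^*\setminus D_0|\ge2$. In that case choose distinct $i_1,i_2\in D^*\setminus D_0$, and choose $z\in Y^*\setminus Y_0$ and $z'\in Y_0\setminus Y^*$. Both

$$x(D^*\setminus\{i_1,i_2\},\,Y^*\setminus\{z\})\qquad\text{and}\qquad x(M,\,Y^*\cup\{z'\})$$

belong to $X_0$. If $x^*$ had a larger saving than both, we would have

$$v(M\setminus D^*)<v_{z'}\le v_z<v_{i_1}+v_{i_2}.$$

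This is impossible, because $M\setminus D^*$ contains two elements of $D_0$. The claim follows.

There are $1+kr$ sets $D^*$ with $|D^*\setminus D_0|\le1$. Hence $x^*$ is exposed with probability at most

$$\frac{1+kr}{\binom{k+r}{k}}+\frac1{\binom{k+r}{k-1}}=\frac{1+kr+(r+1)/k}{\binom{k+r}{k}}\le\frac{(k+r)^2}{\binom{k+r}{k}}.$$

Now apply Lemma 3.2 with $j=k-1$ and $\alpha=1$. □

### 3.3 Approximate calculation

**Theorem 3.2** *Let $\gamma\ge2$ be an integer, and let $k\ge2\gamma$ and $r\ge64\gamma^2$. Every algorithm which approximates the stability radius with a ratio below $\gamma$ needs at least*

$$\frac16\,\Lambda\Big(\Big\lfloor\frac{r}{64\gamma^2}\Big\rfloor,\Big\lfloor\frac{k}{2\gamma}\Big\rfloor\Big)$$

*solver calls on some instance with $n=2(k+r)$.*

**Proof.** Let $a=\lfloor r/(64\gamma^2)\rfloor$, $b=\lfloor k/(2\gamma)\rfloor$ and $s=\min\{a,b\}$. Take $\kappa=2\gamma s$, so that $\kappa\le\min\{k,r\}$. Since $|M|=\kappa+r$, the set $M$ contains $\kappa$ disjoint groups of $\lceil r/\kappa\rceil$ elements. Let $D^*$ contain one element of each group, chosen uniformly and independently. Let $Y^*$ be a uniformly random subset of $Z$ with $2s$ elements.

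Fix $v\ge0$. Let $Z_0$ consist of $\kappa$ cheapest elements of $Z$, and let $\lambda=\max_{i\in Z_0}v_i$. For $i\in M$ put $v'_i=\min\{v_i,\lambda\}$, and let $\Delta=\sum_{i\in M}(v_i-\lambda)^+$. The saving of $x^*$ is at most

$$\Delta+v'(D^*)-v(Y^*).\tag{6}$$

We compare this with two solutions in $X_0$.

- The solution $x(M,Z_0)$ saves at least $\Delta+v'(M)-\kappa\lambda$.
- The solution which drops $D=\{i\in M\mid v_i>\lambda\}$ and adds $\min\{|D|,\kappa\}$ elements of $Z_0$ saves at least $\Delta$.

If $v'(M)\ge2\kappa\lambda$, the first solution saves at least $\Delta+\kappa\lambda$. This is at least (6), so $x^*$ is never exposed.

Hence we may assume that $v'(M)<2\kappa\lambda$, and in particular that $\lambda>0$. By comparison with the second solution, $x^*$ can be exposed only if $v'(D^*)>v(Y^*)$. Every element of $Z\setminus Z_0$ costs at least $\lambda$. So at least one of the events

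$$|Y^*\cap Z_0|\ge s,\qquad W:=v'(D^*)/\lambda\ge s$$

must occur.

The first event has probability at most

$$\binom{2s}{s}\Big(\frac\kappa r\Big)^s\le\Big(\frac{8\gamma s}{r}\Big)^s\le\Big(\frac{s}{ea}\Big)^s.$$

The variable $W$ is a sum of independent random variables with values in $[0,1]$. Its mean is at most

$$\frac\kappa r\cdot\frac{v'(M)}\lambda\le\frac{2\kappa^2}r=\frac{8\gamma^2s^2}r\le\mu:=\frac{s^2}{8a}<s.$$

By the Chernoff bound and $e^2<8$, the second event has probability at most

$$\Big(\frac{e\mu}s\Big)^s=\Big(\frac{es}{8a}\Big)^s\le\Big(\frac s{ea}\Big)^s.$$

Finally, $\Lambda(a,b)=\Lambda(a,s)\le(ea/s)^s$. So Lemma 3.2 applies with $\pi=2/\Lambda(a,b)$, $j=2s$ and $\kappa/j=\gamma$. □

To compare the two bounds, apply Theorem 2.2 with $12\gamma$ in place of $\gamma$. It shows that the number of calls which Theorem 3.2 requires for a ratio below $\gamma$ is, up to a polynomial factor, sufficient for the ratio $50\gamma$. We can now read off what is possible with polynomially many calls.

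**Corollary 3.1** *Fix $0<\nu\le1$, and consider instances with $k=\lceil r^\nu\rceil$ and $n=2(k+r)$. Let*

$$f(n)=\begin{cases}n^\nu&\text{if }\nu<1/2,\\ \sqrt n\,\log\log n/\log n&\text{if }\nu=1/2,\\ \sqrt{n/\log n}&\text{if }\nu>1/2.\end{cases}$$

*With polynomially many solver calls, a ratio $O(f(n))$ is attainable and no ratio $o(f(n))$ is.*

**Proof.** For $s=\min\{a,b\}\ge1$ we have $\max\{2^s,(a/s)^s\}\le\Lambda(a,b)\le(ea/s)^s$. Hence $\log\Lambda(a,b)=\Theta(s\log(2a/s))$.

Take $\gamma=\lceil f(n)/\tau\rceil$, where $\tau\le\log\log n$ is either a sufficiently large constant or tends to infinity. In both Theorem 2.2 and Theorem 3.2, the arguments $a$ and $b$ of $\Lambda$ then behave as follows.

- If $\nu<1/2$, then $a=\Theta(\tau^2n^{1-2\nu})$ and $b=\Theta(\tau)$. Hence $\log\Lambda=\Theta(\tau\log n)$.
- If $\nu=1/2$, then $b=\Theta(\tau\log n/\log\log n)$ and $a=\Theta(b^2)$. Hence $\log\Lambda=\Theta(\tau\log n)$.
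- If $\nu>1/2$, then $a=\Theta(\tau^2\log n)$ and $b\ge a$ for large $n$. Hence $\log\Lambda=\Theta(\tau^2\log n)$.

With $\tau$ constant, Theorem 2.2 gives the first statement. Any ratio $o(f(n))$ is eventually below $\gamma$ if $\tau$ tends to infinity slowly enough, and Theorem 3.2 then gives the second. □

### 3.4 Vertex covers of bipartite graphs

The preceding bounds concern algorithms which see $X$ only through a solver. We now let $X$ be the set of vertex covers of a given bipartite graph. The min–sum problem is then a minimum cut problem, so $(P_k)$ is polynomially solvable for every $k$.

The second part of our result uses the *Almost–Exponential Time Hypothesis* (Almost–ETH). It states that for no constant $\beta>0$ can 3SAT with $p$ variables be decided in $O(2^{p^{1-\beta}})$ time. Manurangsi [6, Theorem 1] proved the following under this hypothesis. For every constant $\eta\in(0,1)$, no polynomial algorithm, given a graph with $p$ vertices and an integer $q$, distinguishes between these two cases:

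1. The graph has a clique of $q$ vertices.
2. Every set of $q$ vertices spans at most $\delta\binom q2$ edges, where $\delta=2^{-(\log_2p)^{1-\eta}}$.

**Theorem 3.3** *Calculating the stability radius of an optimal $k$–sum vertex cover of a bipartite graph is NP–hard if $k$ is part of the input, even if all costs are $2$ or $4$. Under Almost–ETH, no polynomial algorithm has ratio $2^{(\log_2n)^{1-\eta}}$ for any constant $\eta\in(0,1)$.*

**Proof.** Let a graph $G$ with $p$ vertices and at least one edge be given, together with an integer $q$ with $4\le q\le p$. Put $k=\kappa=\binom q2$, so that $H=\emptyset$. Add $k^2+k$ disjoint edges on new vertices to $G$. Let $M$ and $Z$ be the sets of edges and of vertices of the enlarged graph, and consider the bipartite incidence graph between $M$ and $Z$.

Its vertex covers are the vectors $x(D,Y)$ for which every edge in $D$ has both ends in $Y$. If $|Y|<k$, then $|D|\le k^2$, and so $|M\setminus D|\ge k$. Hence every cover has at least $k$ ones, and Lemma 3.1 applies. Writing $\mathrm{ed}(Y)$ for the number of edges spanned by $Y$, we obtain

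$$\min\{\rho^*,1\}=\min\Big\{1,\ \min_{Y:\ \mathrm{ed}(Y)>0}\frac{|Y|}{\min\{\mathrm{ed}(Y),k\}}\Big\}.\tag{7}$$

An added edge contributes two to the numerator and at most one to the denominator. We may therefore restrict $Y$ in (7) to the vertices of $G$.

Note that $q/k=2/(q-1)<1$. A clique of size $q$ gives $\rho^*\le q/k$. Conversely, suppose that the quotient in (7) is at most $q/k$ for some $Y$. The denominator is at most $k$, so $|Y|\le q$. It is also at most $\binom{|Y|}2$, so $|Y|\ge q$. Hence $|Y|=q$ and $\mathrm{ed}(Y)=k$, i.e., $Y$ is a clique. This proves NP–hardness.

Now suppose that every $q$ vertices of $G$ span at most $\delta k$ edges, and let $j=|Y|$. If $j\le q$, then $\mathrm{ed}(Y)\le\min\{\delta k,j^2\}$. If $j\ge q$, then averaging over the subsets of size $q$ gives $\mathrm{ed}(Y)\le\delta j^2$. A minimum of two numbers is at most their geometric mean, so in both cases

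$$\min\{\mathrm{ed}(Y),k\}\le j\sqrt{\delta k}.$$

Since $G$ has an edge, $\delta k\ge1$, and (7) yields $\rho^*\ge1/\sqrt{\delta k}$. This exceeds $q/k$ by a factor $\sqrt k/(q\sqrt\delta)\ge1/(2\sqrt\delta)$.

Apply Manurangsi's theorem with $\eta/2$ in place of $\eta$. Since $n=O(p^4)$, the factor $1/(2\sqrt\delta)$ exceeds $2^{(\log_2n)^{1-\eta}}$ for large $p$. An algorithm with this ratio would therefore distinguish between the two cases. □

Theorem 3.3 and Subsection 2.3 show that classical polynomially solvable problems occur on both sides: the radius is hard to calculate for bipartite vertex covers and easy for spanning trees. We have not settled its complexity for shortest paths or assignments when both $k$ and $r$ are large.
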